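\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\K}[2]{\mathcal{K}(#1,#2)}
\newcommand{\Kc}[2]{\overline{\mathcal{K}(#1,#2)}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\title[Krylov reducibility in Banach space]{Krylov reducibility in Banach space and the complementation of all Krylov subspaces}
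\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Krylov subspace, Krylov reducibility, complemented subspace, scalar-type spectral operator, completely reducible operator, Banach function space}
\subjclass[2020]{47A15, 47B40, 46B03, 46E40, 65J10}

\begin{document}

\begin{abstract}
A bounded self-adjoint operator is reduced by each of its closed Krylov subspaces. We determine which operators on a separable complex Banach space share this property, among those that are compact or have real spectrum and polynomially growing resolvent. Up to similarity, they are the restrictions to invariant subspaces of multiplication by the independent variable on $E(\ell^\infty)$, where $E$ is an order continuous Banach function space over the spectrum. For scalar-type spectral operators with real or countable spectrum, and for Hermitian operators on reflexive spaces, this model is already forced if every closed Krylov subspace has a topological complement. Making the same demands on all invariant subspaces replaces $\ell^\infty$ by $\ell^2$, which gives an operator version of the Lindenstrauss--Tzafriri theorem.
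\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Krylov subspace methods approximate the solution of a linear equation by applying polynomials in the operator to the right-hand side (see \cite{Saad} for matrices and \cite{CM} for Hilbert space). Given a bounded operator $A$ on a Banach space $X$ and a datum $g\in X$, the inverse linear problem
\begin{equation}\label{eq:lin_inv}
Af=g
\end{equation}
is called \emph{Krylov solvable} if it has a solution in the closure of the \emph{Krylov subspace}
\[
\K{A}{g}:=\operatorname{span}\{A^kg\,|\,k\in\N_0\}\,.
\]

The simplest structural reason for Krylov solvability is that $A$ be \emph{$\K{A}{g}$-reduced}. This means that $\Kc{A}{g}$ has an invariant topological complement, or equivalently that it is the range of a bounded projection $P$ commuting with $A$. If $f$ solves \eqref{eq:lin_inv}, then $Pf$ is a solution in $\Kc{A}{g}$. The notion was introduced in Hilbert space, with orthogonal complements, by Caruso, Michelangeli and Novati \cite{CMN}. It holds for every $g$ when $A$ is self-adjoint, or compact and normal \cite{C23}.

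Caruso \cite{C26} recently carried the notion over to Banach space. He showed, by examples on $\ell^\infty$, that $\Kc{A}{g}$ may then have no complement at all. He also gave a diagonal operator and a datum in a weighted $\ell^p$ space for which reducibility does hold \cite[Remarks~2.8 and~2.16]{C26}. These examples suggest a question: \emph{which operators on a Banach space are reduced by all of their Krylov subspaces, and when do all of these subspaces at least have a complement?}

We answer it on separable spaces for some classes of operators that generalise the Hilbert space examples. Suppose that $A$ is compact, or has real spectrum and polynomially growing resolvent. Then $A$ is $\K{A}{g}$-reduced for every $g$ precisely when it is a multiplication operator on a space of vector-valued functions whose norm is computed in two steps: first a pointwise norm, then a lattice norm in the spectral variable (Theorem~\ref{th:main}). For compact $A$ this says that $X$ is the sum of the eigenspaces with respect to an unconditional sequence space (Corollary~\ref{cor:compact}). The same structure follows from the mere existence of complements if $A$ is of scalar type with real or countable spectrum (Theorem~\ref{th:scalar}), or is Hermitian on a reflexive space (Corollary~\ref{cor:hermitian}). The pointwise norms are arbitrary. They are forced to be Hilbertian when \emph{all} invariant subspaces are considered (Theorem~\ref{th:hilbertian}).

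The closest earlier work is of two kinds. Operators all of whose invariant subspaces have invariant complements were studied in \cite{Ando,Rosenthal,LS,Fong}. Rosenoer \cite{Rosenoer} proved that such an operator is of scalar type if it commutes with an injective compact operator of dense range. That is a necessary condition only, and we use it at one step towards a necessary and sufficient one. The second line of work concerns the cyclic subspaces of a Boolean algebra of projections. They can fail to give a direct sum decomposition already in multiplicity two \cite{Dieudonne}, but they are always complemented in $\mathscr{L}_1$-spaces \cite{MT}. To our knowledge, the algebras whose cyclic subspaces are all complemented have not been characterised before.

The model spaces themselves are classical. They are lattice-normed spaces \cite{Kusraev}, and in the discrete case absolute decompositions \cite{CK}. The idea of comparing two vectors by projecting onto the span of their weighted sum goes back to Lindenstrauss and Tzafriri \cite{LT71,LT2}. Our main new step is Lemma~\ref{lem:weight}, an iteration that turns such one-sided comparisons into a two-sided equivalence.

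There are two main sections. Section~\ref{sec:structure} treats operators that are assumed to have a spectral measure, and contains the geometric arguments and the examples. Section~\ref{sec:spectral} constructs the spectral measure from Krylov reducibility and completes the classification.

\subsection{Notation}~

Throughout, $X\neq\{0\}$ is a separable complex Banach space, operators are bounded and everywhere defined, and invariant subspaces are closed. We write $\sigma(A)$ for the spectrum, $\spr A$ for the spectral radius, and $\chi_\delta$ for the characteristic function of a set $\delta$. The space of measurable functions modulo $\mu$-null sets is $L^0(\mu)$. The Banach--Mazur distance of a finite-dimensional space $G$ from Euclidean space is $d(G)$.

\section{The structure of scalar-type operators with complemented Krylov subspaces}\label{sec:structure}

We first name the properties under study and the models that will describe them.

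\begin{definition}
An operator $A$ on $X$ is \emph{universally Krylov reducible} if it is $\K{A}{g}$-reduced for every $g\in X$. It is \emph{completely reducible} if each of its invariant subspaces has an invariant topological complement.
\end{definition}

Let $\mu$ be a finite Borel measure on a compact set $\Sigma\subset\C$. A \emph{Banach function space} over $\mu$ is an order ideal $E$ of $L^0(\mu)$ that contains $L^\infty(\mu)$ and carries a complete lattice norm. It is \emph{order continuous} if $\|f_n\|_E\to0$ whenever $f_n\to0$ a.e.\ and $|f_n|\leqslant f\in E$. For $p\in\{2,\infty\}$, let $E(\ell^p)$ be the Banach space of sequences $\xi=(\xi_j)_{j\in\N}$ in $L^0(\mu)$ such that the function
\[
|\xi|_p(t):=\big\|(\xi_j(t))_{j}\big\|_{\ell^p}
\]
belongs to $E$, with norm $\|\,|\xi|_p\|_E$. We write $M$ for the operator $(M\xi)(t)=t\,\xi(t)$.

\begin{definition}\label{def:model}
Let $A$ be an operator on $X$.
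\begin{itemize}
\item[(i)] $A$ has an \emph{$\ell^\infty$-model} if there are a finite Borel measure $\mu$ on $\sigma(A)$, an order continuous Banach function space $E$ over $\mu$, and an isomorphic embedding $U:X\to E(\ell^\infty)$ with $UA=MU$.
\item[(ii)] $A$ has an \emph{$\ell^2$-model} if there are such $\mu$ and $E$, Borel sets $\Omega_j\subset\sigma(A)$, and an isomorphism $U$ of $X$ onto
\[
E_\Omega(\ell^2):=\{\xi\in E(\ell^2)\,|\,\xi_j=0\text{ off }\Omega_j\text{ for all }j\}
\]
with $UA=MU$.
\end{itemize}
\end{definition}

We call $\Sigma$ \emph{thin} if the polynomials are dense in $C(\Sigma)$. By Lavrentiev's theorem, real and countable compact sets are thin. On a thin set, Lusin's theorem shows that every $\varphi\in L^\infty(\mu)$ is the a.e.\ limit of a uniformly bounded sequence of polynomials.

Recall from \cite{DS} that $A$ is of \emph{scalar type} if $A=\int t\,\rd\cE(t)$ for a strongly countably additive spectral measure $\cE$ on $\sigma(A)$. If $\sigma(A)$ is thin and $A$ has either model, then order continuity shows that every $M$-invariant subspace is invariant under $L^\infty(\mu)$. Hence $A$ is of scalar type, with $\cE(\delta)=U^{-1}\chi_\delta U$.

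From here to Theorem~\ref{th:scalar}, $A$ is of scalar type and $\Sigma=\sigma(A)$ is thin. For a bounded Borel function $\varphi$ we write $\varphi x$ for $\int\varphi\,\rd\cE\,x$. Bounded pointwise convergence of $\varphi_n$ to $\varphi$ implies $\varphi_nx\to\varphi x$. We pass to the equivalent norm $\sup_{|\varphi|\leqslant1}\|\varphi x\|$, so that
\[
|\varphi|\leqslant|\psi|\quad\Longrightarrow\quad\|\varphi x\|\leqslant\|\psi x\|\,.
\]

Fix norm-one functionals $x_k^*$ that separate the points of $X$, and a dense sequence $(x_j)$ of non-zero vectors. Put
\[
\nu_x:=\sum_k2^{-k}\,|x_k^*\cE(\cdot)x|\,,\qquad \mu:=\sum_j2^{-j}\,\nu_{x_j}/\|x_j\|\,.
\]
Then $\int|\varphi|\,\rd\nu_x\leqslant\|\varphi x\|$, and $\nu_x(\delta)=0$ if and only if $\chi_\delta x=0$. Thus $\mu$ and $\cE$ have the same null sets, and $L^\infty=L^\infty(\mu)$ acts on $X$. By thinness, $\Kc{A}{x}=\overline{L^\infty x}$. For the same reason, invariant subspaces are $L^\infty$-invariant, and operators between them that commute with $A$ commute with $L^\infty$.

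The \emph{support} of $x$ is $\supp x:=\{\rd\nu_x/\rd\mu>0\}$, defined up to a null set. With $\delta_j=\supp x_j\setminus\bigcup_{i<j}\supp x_i$, the vector
\[
e:=\sum_j2^{-j}\chi_{\delta_j}x_j/\|x_j\|
\]
has support $\Sigma$.

For $f\in L^0=L^0(\mu)$ we set
\[
N_x(f):=\sup\{\|\varphi x\|\,|\,\varphi\in L^\infty,\ |\varphi|\leqslant|f|\}\in[0,\infty]\,.
\]
This is a lattice seminorm, possibly infinite, that equals $\|fx\|$ for bounded $f$. Bounded convergence gives
\begin{equation}\label{eq:N}
\begin{gathered}
N_x(\liminf|f_n|)\leqslant\liminf N_x(f_n)\,,\qquad \int|f|\,\rd\nu_x\leqslant N_x(f)\,,\\
N_{\psi x}(f)=N_x(\psi f)\quad\text{for }\psi\in L^\infty\,.
\end{gathered}
\end{equation}
In particular $N_e$ is a Banach function norm. We let $E$ be its order continuous part: the space of $f$ with $\|f\|_E:=N_e(f)<\infty$ and $N_e(f\chi_{\delta_n})\to0$ whenever $\delta_n$ decreases to a null set. This is an order continuous Banach function space \cite[Ch.~1]{BS}.

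We shall use the following compactness property several times. Any sequence $0\leqslant\theta_n\leqslant1$ in $L^\infty$ has a weak-$*$ convergent subsequence, with limit $\theta$ say. Along it $\theta_nz\to\theta z$ weakly, and so
\begin{equation}\label{eq:lsc}
\|\theta z\|\leqslant\liminf\|\theta_nz\|\,,\qquad\|(1-\theta)z\|\leqslant\liminf\|(1-\theta_n)z\|\qquad\forall\,z\in X\,.
\end{equation}

\begin{definition}
Two vectors $u,v\in X$ are \emph{$L$-comparable} if there is $\theta\in L^\infty$ with $0\leqslant\theta\leqslant1$ such that
\begin{equation}\label{eq:comparable}
\|\varphi\theta v\|\leqslant L\|\varphi u\|\,,\qquad\|\varphi(1-\theta)u\|\leqslant L\|\varphi v\|\qquad\forall\,\varphi\in L^\infty\,.
\end{equation}
They are \emph{comparable} if this holds for some $L<\infty$.
\end{definition}

\begin{lemma}\label{lem:comparable}
Each of the following implies that $u$ and $v$ are comparable.
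\begin{itemize}
\item[(i)] $\Kc{A}{u+v}$ is complemented in $Z=\overline{\K{A}{u}+\K{A}{v}}$.
\item[(ii)] With $S=\supp u\cap\supp v$, the restrictions of $A$ to $\Kc{A}{\chi_Su}$ and $\Kc{A}{\chi_Sv}$ are similar.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $s=u+v$ and let $P$ be a projection of $Z$ onto $\Kc{A}{s}$. Take finite Borel partitions $\pi_n$ of $\Sigma$, each refining the previous one, with mesh tending to $0$. The operator $P_n=\sum_{\delta\in\pi_n}\chi_\delta P\chi_\delta$ is the average of $\varepsilon P\varepsilon$ over the $\pi_n$-measurable functions $\varepsilon$ with values $\pm1$. Hence $P_n$ is a projection onto $\Kc{A}{s}$ with $\|P_n\|\leqslant\|P\|$. It commutes with the $\pi_n$-measurable functions.

Choose $\alpha_n\in L^\infty$ with $\|P_nu-\alpha_ns\|\leqslant1/n$. Then also $\|P_nv-(1-\alpha_n)s\|\leqslant1/n$. Let $\theta_n=\chi_{\{|\alpha_n|\geqslant1/2\}}$, so that $\theta_n\leqslant2|\alpha_n|$ and $1-\theta_n\leqslant2|1-\alpha_n|$. If $\varphi$ is $\pi_m$-measurable and $n\geqslant m$, then
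\begin{align*}
\|\varphi\theta_ns\|&\leqslant2\|P\|\,\|\varphi u\|+2\|\varphi\|_\infty/n\,,\\
\|\varphi(1-\theta_n)s\|&\leqslant2\|P\|\,\|\varphi v\|+2\|\varphi\|_\infty/n\,.
\end{align*}
By \eqref{eq:lsc}, some $\theta$ satisfies these inequalities without the error terms, for every $m$. They extend to continuous $\varphi$ by uniform approximation, and then to $L^\infty$ by bounded convergence. Since $v=s-u$ and $u=s-v$, we obtain \eqref{eq:comparable} with $L=2\|P\|+1$.

(ii) Write $u'=\chi_Su$ and $v'=\chi_Sv$, and let $T:\Kc{A}{u'}\to\Kc{A}{v'}$ be an isomorphism commuting with $A$. Choose $\alpha_n\in L^\infty$ with $\|Tu'-\alpha_nv'\|\leqslant1/n$, and let $\theta_n=\chi_{\{|\alpha_n|\geqslant1\}}$. For $\varphi\in L^\infty$,
\begin{align*}
\|\varphi\theta_nv'\|&\leqslant\|\varphi\alpha_nv'\|\leqslant\|T\|\,\|\varphi u'\|+\|\varphi\|_\infty/n\,,\\
\|\varphi(1-\theta_n)u'\|&\leqslant\|T^{-1}\|\,\|\varphi(1-\theta_n)Tu'\|\leqslant\|T^{-1}\|\big(\|\varphi v'\|+\|\varphi\|_\infty/n\big)\,.
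\end{align*}
By \eqref{eq:lsc}, $u'$ and $v'$ are comparable by means of some $\theta'$. Then $\theta=\theta'\chi_S+\chi_{\Sigma\setminus\supp v}$ serves for $u$ and $v$.
\end{proof}

\begin{lemma}\label{lem:uniform}
If any two vectors of $X$ are comparable, then there is $L\geqslant1$ such that any two vectors are $L$-comparable.
\end{lemma}

\begin{proof}
If $u,v$ are $L$-comparable, then so are $\psi u,\psi v$ for every $\psi\in L^\infty$. For a Borel set $\Omega$, let $\lambda(\Omega)\in[0,\infty]$ be the infimum of those $L$ for which any two vectors of $\chi_\Omega X$ are $L$-comparable. The set function $\lambda$ is monotone. It is finitely subadditive, since the functions $\theta$ for disjoint sets can be glued. Moreover $\lambda(\{t\})\leqslant1$, by taking $\theta=1$ if $\|v\|\leqslant\|u\|$ and $\theta=0$ otherwise.

Next, $\lambda(\Omega)=\sup_n\lambda(\Omega_n)$ if $\Omega_n$ increases to $\Omega$. Indeed, let $L>\sup_n\lambda(\Omega_n)$ and $u,v\in\chi_\Omega X$, and let $\theta_n$ serve for $\chi_{\Omega_n}u$ and $\chi_{\Omega_n}v$. By \eqref{eq:lsc}, a weak-$*$ limit $\theta$ satisfies \eqref{eq:comparable} whenever $\varphi$ vanishes off some $\Omega_m$. Bounded convergence then gives \eqref{eq:comparable} for all $\varphi$.

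Suppose that $\lambda(\Sigma)=\infty$. By compactness there is $t_0\in\Sigma$ such that $\lambda$ is infinite on every neighbourhood of $t_0$, and hence on every punctured neighbourhood. We can therefore choose $r_1>r_2>\dots>0$ such that the disjoint sets
\[
\Omega_n=\{t\in\Sigma\,|\,r_{n+1}\leqslant|t-t_0|<r_n\}
\]
satisfy $\lambda(\Omega_n)>n$. Pick $u_n,v_n\in\chi_{\Omega_n}X$ that are not $n$-comparable, and scale them by a common factor so that their norms are at most $2^{-n}$. The vectors $\sum u_n$ and $\sum v_n$ are $L$-comparable for some $L$. Multiplying by $\chi_{\Omega_n}$ with $n\geqslant L$ gives a contradiction.
\end{proof}

Comparability only says that each of two vectors dominates the other on a part of the spectrum. The next lemma finds a weight for which domination holds in both directions at once.

\begin{lemma}\label{lem:weight}
Suppose that any two vectors of $X$ are $L$-comparable, and put $C=16L^2$. For each $x\in X$ there is $w_x\in E$, non-negative and vanishing off $\supp x$, such that
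\begin{equation}\label{eq:weight}
\|\varphi w_x\|_E\leqslant\|\varphi x\|\leqslant C\|\varphi w_x\|_E\qquad\forall\,\varphi\in L^\infty\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\supp x$ and $y=\chi_Se$. We work with functions on $S$, extended by zero. On $S$ the measures $\nu_x$, $\nu_y$ and $\mu$ are equivalent. Define
\begin{align*}
\cM&:=\{a\geqslant0\,|\,N_y(af)\leqslant N_x(f)\text{ for all }f\in L^0\}\,,\\
\cM'&:=\{b\geqslant0\,|\,N_x(bf)\leqslant N_y(f)\text{ for all }f\in L^0\}\,.
\end{align*}
Both sets are convex and contain $0$. By \eqref{eq:N} they are closed under a.e.\ limits, and
\begin{equation}\label{eq:L1}
\int a\,\rd\nu_y\leqslant\|x\|\quad(a\in\cM)\,,\qquad\int b\,\rd\nu_x\leqslant\|y\|\quad(b\in\cM')\,.
\end{equation}
We look for $a\in\cM$ and $b\in\cM'$ whose product is bounded below.

For a measurable $w:S\to(0,\infty)$, apply \eqref{eq:comparable} to $u=\frac{1}{1+w}x$ and $v=\frac{w}{1+w}y$. By truncation, the inequalities extend to $N_v(\theta f)\leqslant LN_u(f)$ and $N_u((1-\theta)f)\leqslant LN_v(f)$ for all $f\in L^0$. Replace $f$ by $(1+w)f$ in the first and by $(1+w)f/w$ in the second. We find that for every such $w$ there is $0\leqslant\theta\leqslant1$ with
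\begin{equation}\label{eq:dichotomy}
\frac{\theta w}{L}\in\cM\,,\qquad\frac{1-\theta}{Lw}\in\cM'\,.
\end{equation}

Take first $w\equiv n$. By \eqref{eq:L1}, the resulting functions $\theta^{(n)}$ satisfy $\int\theta^{(n)}\,\rd\nu_y\leqslant L\|x\|/n$. Hence
\[
b_0=\sum_{n\geqslant1}2^{-n}\,\frac{1-\theta^{(n)}}{Ln}\in\cM'
\]
is positive a.e.\ on $S$. In the same way, the choices $w\equiv1/n$ produce an a.e.\ positive $a_0\in\cM$.

Given positive $a_n\in\cM$ and $b_n\in\cM'$, apply \eqref{eq:dichotomy} to $w_n=\sqrt{a_n/b_n}$. Call the resulting function $\theta_n$ and put
\[
a_{n+1}=\frac12\Big(a_n+\frac{\theta_nw_n}{L}\Big)\in\cM\,,\qquad b_{n+1}=\frac12\Big(b_n+\frac{1-\theta_n}{Lw_n}\Big)\in\cM'\,.
\]
We keep only the cross terms of the product. Since $a_n/w_n=w_nb_n=\sqrt{a_nb_n}$, the unknown function $\theta_n$ drops out:
\[
a_{n+1}b_{n+1}\geqslant\frac1{4L}\Big((1-\theta_n)\frac{a_n}{w_n}+\theta_nw_nb_n\Big)=\frac{\sqrt{a_nb_n}}{4L}\,.
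\]
Thus $Ca_nb_n\geqslant(Ca_0b_0)^{2^{-n}}$, and so $\liminf a_nb_n\geqslant1/C$ a.e.\ on $S$.

By Koml\'os' theorem \cite{Komlos}, a bounded sequence in $L^1$ has a subsequence all of whose further subsequences converge a.e.\ in the Ces\`aro sense to an integrable function. We apply this twice, using \eqref{eq:L1}. Along a common subsequence, the Ces\`aro means of $a_n$ and $b_n$ converge a.e.\ to some $a\in\cM$ and $b\in\cM'$. By the Cauchy--Schwarz inequality, the product of these two means is at least the square of the mean of $\sqrt{a_nb_n}$. Hence $ab\geqslant1/C$ on $S$, and
\[
N_y(af)\leqslant N_x(f)\leqslant CN_x(abf)\leqslant CN_y(af)\qquad\forall\,f\in L^0\,.
\]
As $N_y(af)=N_e(af)$, the function $w_x=a$ satisfies \eqref{eq:weight}. It lies in $E$ because $N_e(a\chi_\delta)\leqslant\|\chi_\delta x\|$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:scalar}
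Let $A$ be a scalar-type spectral operator with thin spectrum on a separable Banach space $X$. The following are equivalent.
\begin{itemize}
\item[(i)] $A$ is universally Krylov reducible.
\item[(ii)] $\Kc{A}{g}$ is complemented in $X$ for every $g\in X$.
\item[(iii)] $\Kc{A}{g}$ is complemented in $\overline{\K{A}{g}+\K{A}{h}}$ for all $g,h\in X$.
\item[(iv)] The restrictions of $A$ to $\Kc{A}{g}$ and $\Kc{A}{h}$ are similar whenever the measures $\cE(\cdot)g$ and $\cE(\cdot)h$ have the same null sets.
\item[(v)] $A$ has an $\ell^\infty$-model.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii).

Assume (iii) or (iv); we prove (v). By Lemmas~\ref{lem:comparable}, \ref{lem:uniform} and \ref{lem:weight}, we may choose for every $z\in X$ a function $w_z$ satisfying \eqref{eq:weight}. We claim that
\begin{equation}\label{eq:convex}
z=\sum_{i=1}^nc_iz_i\,,\ c_i\in\C\quad\Longrightarrow\quad w_z\leqslant C\sum_{i=1}^n|c_i|\,w_{z_i}\quad\text{a.e.}
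\end{equation}
Otherwise there are rationals $r,r_1,\dots,r_n>0$ with $r>C\sum r_i$, and a set $\delta$ of positive measure on which $w_z\geqslant r$ and $|c_i|w_{z_i}\leqslant r_i$ for all $i$. Then
\[
r\|\chi_\delta\|_E\leqslant\|\chi_\delta z\|\leqslant\sum_i|c_i|\,\|\chi_\delta z_i\|\leqslant C\sum_ir_i\,\|\chi_\delta\|_E\,,
\]
which is impossible.

Let $p(z)$ be the infimum of $\sum|c_i|w_{z_i}$ over all finite representations $z=\sum c_iz_i$. The infimum is taken in the Dedekind complete lattice $E_\R$ of real functions in $E$. The map $p$ is subadditive and $p(cz)=|c|p(z)$. By \eqref{eq:convex}, $w_z/C\leqslant p(z)\leqslant w_z$.

The Hahn--Banach--Kantorovich theorem \cite{Kusraev} says that the Hahn--Banach extension theorem holds for sublinear maps into a Dedekind complete vector lattice. It gives real-linear maps $\Psi_j:X\to E_\R$ with $\Psi_j\leqslant p$ and $\Psi_jx_j=p(x_j)$. The map $\Phi_jz=\Psi_jz-i\Psi_j(iz)$ is complex-linear, and $\operatorname{Re}(c\,\Phi_jz)=\Psi_j(cz)\leqslant p(z)$ for $|c|=1$. Hence $|\Phi_jz|\leqslant w_z$.

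In particular $\Phi_j$ is a contraction, and $\Phi_j(\chi_\delta z)$ vanishes off $\delta$. Applying the latter fact to $\delta$ and to its complement gives $\Phi_j\chi_\delta=\chi_\delta\Phi_j$. Approximating $t$ uniformly by simple functions, we get $\Phi_jA=M\Phi_j$.

Define $Uz=(\Phi_jz)_j$. Then $|Uz|_\infty\leqslant w_z$, so $U$ is a contraction into $E(\ell^\infty)$ with $UA=MU$. Also
\[
\|Ux_j\|\geqslant\|p(x_j)\|_E\geqslant C^{-2}\|x_j\|\,.
\]
Since $(x_j)$ is dense, $U$ is an isomorphic embedding. This proves (v).

Finally, assume (v), and let $E$ now denote the space in the model. We identify $X$ with an invariant subspace of $E(\ell^\infty)$. Fix $g=(g_j)\in X$ and let $S=\{|g|_\infty>0\}$. The map
\[
J:\chi_SE\to E(\ell^\infty)\,,\qquad Jf=f\,g/|g|_\infty\,,
\]
is an isometry that commutes with $M$ and sends $\varphi|g|_\infty$ to $\varphi g$. By order continuity, $L^\infty|g|_\infty$ is dense in $\chi_SE$. So the range of $J$ is $\Kc{A}{g}$. The space $\chi_SE$ is determined by the null sets of $\cE(\cdot)g$, and (iv) follows.

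For $t\in S$, let $j(t)$ be the least index with $|g_{j(t)}(t)|\geqslant\frac12|g|_\infty(t)$. Put
\[
(R\xi)(t)=|g|_\infty(t)\,\xi_{j(t)}(t)/g_{j(t)}(t)
\]
on $S$, and $R\xi=0$ elsewhere. Then $|R\xi|\leqslant2|\xi|_\infty$, the map $R$ commutes with $M$, and $RJ=\1$. Hence $JR$ is a bounded projection onto $\Kc{A}{g}$ that commutes with $A$, which proves (i).
\end{proof}

\begin{remark}
No bound on the projections is assumed in Theorem~\ref{th:scalar}, but the model supplies a uniform one. Condition (iii) shows that complementation in the whole space can be tested on block Krylov subspaces with two starting vectors. In Hilbert space, condition (iv) is the familiar fact that a cyclic normal operator is determined by its measure class.
\end{remark}

\begin{remark}
A spectral measure on any standard Borel space can be moved to $[0,1]$ by a Borel embedding. Its cyclic subspaces $\overline{\operatorname{span}}\{\cE(\delta)g\}$ then become the closed Krylov subspaces of $\int t\,\rd\cE$. So the theorem decides, for every such measure on a separable space, whether all cyclic subspaces are complemented.
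\end{remark}

\subsection{Uncomplemented Krylov subspaces in reflexive spaces}~

No infinite-dimensional separable subspace of $\ell^\infty$ is complemented, and this accounts for the examples in \cite{C26}. Condition (iv) exposes a different obstruction, which comes from spectral multiplicity.

\begin{example}
Let $1<p<q<\infty$ and $X=\ell^p\oplus\ell^q$, and let $A$ act on each summand by $e_n\mapsto e_n/n$. This operator is compact, injective and of scalar type, and all its eigenvalues are double. If $Af=g$, then $f=\lim_n t^{-1}\chi_{\{|t|\geqslant1/n\}}g$ lies in $\Kc{A}{g}$. So every solvable problem is Krylov solvable.

Take $g\in\ell^p\oplus\{0\}$ and $h\in\{0\}\oplus\ell^q$, each with no zero coordinate in its own summand. They have the same support, and their closed Krylov subspaces are $\ell^p$ and $\ell^q$. Thus (iv) fails, and some closed Krylov subspace is uncomplemented. On either summand alone, $A$ is universally Krylov reducible.
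\end{example}

\begin{example}
Consider the matrix equation $DF=G$ in the Schatten class $\mathcal{S}_p$, where $1\leqslant p<\infty$ and $D=\operatorname{diag}(1/n)$. The operator $A:F\mapsto DF$ is of scalar type with countable spectrum. A diagonal matrix with no zero on its diagonal generates a copy of $\ell^p$. A matrix consisting of one column with no zero entry generates a copy of $\ell^2$. The two matrices have the same support. Hence all closed Krylov subspaces of $A$ are complemented if and only if $p=2$.
\end{example}

\subsection{Complements for all invariant subspaces}~

For $A=0$, Theorem~\ref{th:scalar} places no restriction on $X$. In contrast, the theorem of Lindenstrauss and Tzafriri \cite{LT71} says that a Banach space whose closed subspaces are all complemented is isomorphic to a Hilbert space. We now prove the corresponding statement for operators.

We need the finite-dimensional form of that theorem, which is due to Figiel, Lindenstrauss and Milman \cite{FLM}. To cover complex scalars we include a proof, based on the graph argument of \cite{LT71}.

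\begin{lemma}\label{lem:FLM}
For each $\kappa\geqslant1$ there is $c(\kappa)<\infty$ with the following property. If every subspace of a finite-dimensional complex normed space $G$ is the range of a projection of norm at most $\kappa$, then $d(G)\leqslant c(\kappa)$.
\end{lemma}

\begin{proof}
By Milman's theorem \cite{Milman}, there are real subspaces $Z_2\subset Z_1\subset G$ with $\dim_\R Z_1/Z_2\geqslant\frac34\dim_\R G$ and $d(Z_1/Z_2)\leqslant c_0$, an absolute constant. Let $W$ be the kernel of a projection of norm at most $\kappa$ onto $Z_2+iZ_2$. The complex subspace $H=W\cap Z_1\cap iZ_1$ has at least half the dimension of $G$. It embeds in $Z_1/Z_2$ with distortion at most $1+\kappa$. Averaging a Euclidean form over the unimodular scalars, we get a complex Hilbert norm on $H$ with $|h|\leqslant\|h\|\leqslant c_1|h|$, where $c_1=(1+\kappa)c_0$.

Let $F$ be the kernel of a projection of norm at most $\kappa$ onto $H$. It suffices to bound $\tau=d(F)^{1/2}$. Since $\dim F\leqslant\dim H$, there is $T:F\to H$ with $\|f\|/\tau\leqslant|Tf|\leqslant\tau\|f\|$. A projection of norm at most $\kappa$ onto $\{f+Tf\,|\,f\in F\}$ has the form $\beta+T\beta$, where $\beta:G\to F$ and $\|\beta\|,\|T\beta\|\leqslant\kappa':=\kappa(1+\kappa)$. Moreover $f=\beta f+\beta Tf$ for $f\in F$.

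The Hilbert norm $\|f\|_0=(\tau^2|T\beta f|^2+|Tf|^2)^{1/2}$ therefore satisfies
\[
\|f\|_0\leqslant\tau(1+\kappa')\|f\|\,,\qquad\|f\|\leqslant\tau|T\beta f|+\kappa'c_1|Tf|\leqslant(1+\kappa'c_1)\|f\|_0\,.
\]
Hence $\tau^2\leqslant\tau(1+\kappa')(1+\kappa'c_1)$.
\end{proof}

\begin{theorem}\label{th:hilbertian}
Let $A$ be a scalar-type spectral operator with thin spectrum on a separable Banach space $X$. The following are equivalent.
\begin{itemize}
\item[(i)] $A$ is completely reducible.
\item[(ii)] Every invariant subspace of $A$ is complemented.
\item[(iii)] $A$ has an $\ell^2$-model.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). By Theorem~\ref{th:scalar} we may suppose that $X$ is an invariant subspace of $E(\ell^\infty)$ and that $A=M$. Fix Borel representatives, with values in $\ell^\infty$, of a dense sequence $(x_j)$ in $X$. On the finitely supported sequences $c_{00}$, define the seminorms
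\[
q_t(c)=\Big\|\sum_jc_jx_j(t)\Big\|_{\ell^\infty}\,.
\]
Let $\Delta(t)\in[1,\infty]$ be the infimum of those $D\geqslant1$ for which some Hermitian form $B$ on $c_{00}$ satisfies
\begin{equation}\label{eq:form}
q_t(c)^2\leqslant B(c,c)\leqslant D^2q_t(c)^2\qquad\forall\,c\in c_{00}\,.
\end{equation}
By compactness, $\Delta(t)$ is the supremum of $d(G)$ over the spans $G$ of finitely many $x_j(t)$.

For fixed $D$, the pairs $(t,B)$ satisfying \eqref{eq:form} form a Borel subset of $\Sigma\times\C^{\N\times\N}$. The projection of a Borel set in a product of Polish spaces is universally measurable, and it admits a universally measurable selection \cite[Theorems~18.1 and~21.10]{Kechris}. So $\Delta$ is measurable, and on $\{\Delta<D\}$ we can choose $B=B_t$ measurably.

We claim that $\Delta$ is essentially bounded. If $\mu(\{t\})>0$, then $\chi_{\{t\}}X$ is isomorphic to the closed span of the vectors $x_j(t)$. All its closed subspaces are invariant, and so complemented. Thus $\Delta(t)<\infty$ by \cite{LT71}, which shows that $\{\Delta=\infty\}$ contains no atom. If the claim were false, we could therefore find disjoint Borel sets $S_n$ of positive measure with $\Delta>n$ on $S_n$.

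For each $t\in S_n$ there is a finite set $I\subset\N$ such that $q_t$ is a norm on $\C^I$ at distance greater than $n$ from Euclidean space. There are countably many sets $I$, and countably many norms on $\C^I$ approximate every norm within a factor $2$. After shrinking $S_n$ to a subset of positive measure, we thus have a space $G_n=(\C^{I_n},\|\cdot\|_n)$ with
\[
\|c\|_n\leqslant q_t(c)\leqslant2\|c\|_n\quad(t\in S_n,\ c\in G_n)\,,\qquad d(G_n)>n/2\,.
\]
By Lemma~\ref{lem:FLM}, there are subspaces $F_n\subset G_n$ such that the least norm of a projection of $G_n$ onto $F_n$ tends to infinity.

Define $J_n:G_n\to X$ by $J_nc=\chi_{S_n}\sum_jc_jx_j$, so that $\|J_n\|\leqslant2\|\chi_{S_n}\|_E$. Let $Y_n$ be the closed span of $L^\infty J_nF_n$, and let $Y$ be the closed span of all the $Y_n$. Then $Y$ is invariant and $\chi_{S_n}Y=Y_n$. By (ii) there is a projection $P$ onto $Y$.

Choose $\phi_n\in E^*$ with $\phi_n(\chi_{S_n})=1$ and $\|\phi_n\|=1/\|\chi_{S_n}\|_E$. For finitely many $\varphi_i\in L^\infty$ and $f_i\in F_n$, set
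\[
R_n\Big(\sum_i\varphi_iJ_nf_i\Big)=\sum_i\phi_n(\chi_{S_n}\varphi_i)\,f_i\,.
\]
If $f^*\in G_n^*$ has norm one, then $|\chi_{S_n}\sum_i\varphi_if^*(f_i)|\leqslant|\sum_i\varphi_iJ_nf_i|_\infty$ pointwise. So $R_n$ is well defined and extends to a map $Y_n\to F_n$ of norm at most $\|\phi_n\|$. Now $R_n\chi_{S_n}PJ_n$ is a projection of $G_n$ onto $F_n$ of norm at most $2\|P\|$. This contradiction proves the claim.

We thus have \eqref{eq:form} for almost every $t$, with a fixed $D$ and measurable forms $B_t$. Apply the Gram--Schmidt process for $B_t$ to the unit vectors of $c_{00}$. Let $\Omega_j$ be the set of $t$ for which the $j$-th step yields a vector of non-zero length. We obtain measurable functions $\eta_{k,j}$, vanishing off $\Omega_j$ and for $j>k$, with $\eta_{k,k}>0$ on $\Omega_k$. The sequences $\eta_k=(\eta_{k,j})_j$ satisfy
\[
\Big\|\sum_kc_k\eta_k(t)\Big\|_{\ell^2}^2=B_t(c,c)\,.
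\]
By \eqref{eq:form}, the map $\sum\varphi_kx_k\mapsto\sum\varphi_k\eta_k$ extends to an isomorphism of $X$ onto a closed $L^\infty$-invariant subspace of $E_\Omega(\ell^2)$, and it commutes with $M$. Since $L^\infty\eta_{k,k}$ is dense in $\chi_{\Omega_k}E$, induction on $k$ shows that this subspace contains every element supported in the first $k$ coordinates. Such elements are dense by order continuity. This proves (iii).

Finally, assume (iii) and identify $X$ with $E_\Omega(\ell^2)$. Let $Y$ be invariant, with a dense sequence $(y_k)$. The pointwise Gram--Schmidt process gives $\epsilon_k=\sum_{i\leqslant k}\gamma_{k,i}y_i$, with $\gamma_{k,i}\in L^0$, such that the non-zero vectors $\epsilon_k(t)$ are orthonormal and have the same span as the $y_k(t)$.

Let $\xi\in X$, and take inner products pointwise, linear in the first entry. The element $\langle\xi,\epsilon_k\rangle\epsilon_k$ is the norm limit of its restrictions to sets on which the coefficients $\langle\xi,\epsilon_k\rangle\gamma_{k,i}$ are bounded. So it belongs to $Y$. By Bessel's inequality and order continuity, $P\xi=\sum_k\langle\xi,\epsilon_k\rangle\epsilon_k$ converges and defines a contraction into $Y$. It commutes with $M$ and fixes every $y_k$, which proves (i).
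\end{proof}

\begin{example}
Let $X=\big(\sum_n\ell^1_n\big)_{\ell^2}$, and let $A$ act as $1/n$ on the $n$-th summand. Embedding each summand isometrically in $\ell^\infty$ gives an $\ell^\infty$-model, so $A$ is universally Krylov reducible. The eigenspaces are not uniformly Euclidean, so there is no $\ell^2$-model. Hence this compact operator has an uncomplemented invariant subspace.
\end{example}

\section{A spectral approach to Krylov reducibility}\label{sec:spectral}

We now drop the assumption that a spectral measure is given. Besides compact operators, we consider those for which
\begin{equation}\label{eq:growth}
\sigma(A)\subset\R\,,\qquad\|(A-\zeta\1)^{-1}\|\leqslant c\,|\operatorname{Im}\zeta|^{-m}\quad\text{for }0<|\operatorname{Im}\zeta|\leqslant1\,,
\end{equation}
with some $c>0$ and $m\in\N$. The classification and its consequences are stated first, and the proof follows in Section~\ref{sec:proof}.

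\begin{theorem}\label{th:main}
Let $A$ be an operator on a separable Banach space that is compact or satisfies \eqref{eq:growth}.
\begin{itemize}
\item[(i)] $A$ is universally Krylov reducible if and only if it has an $\ell^\infty$-model.
\item[(ii)] $A$ is completely reducible if and only if it has an $\ell^2$-model.
\end{itemize}
In either case $A$ is a scalar-type spectral operator.
\end{theorem}

Given a sequence space $E$ whose unit vectors form a $1$-unconditional basis, we write $(\sum X_n)_E$ for the space of sequences $(z_n)$ with $z_n\in X_n$ and $(\|z_n\|)_n\in E$. Finite index sets are allowed.

\begin{corollary}\label{cor:compact}
Let $A$ be a compact operator on a separable Banach space $X$, and let $X_n$ be its eigenspaces.
\begin{itemize}
\item[(i)] $A$ is universally Krylov reducible if and only if, for some such $E$, the map $(z_n)\mapsto\sum z_n$ is an isomorphism of $(\sum X_n)_E$ onto $X$.
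\item[(ii)] $A$ is completely reducible if and only if, in addition, the spaces $X_n$ are uniformly isomorphic to Hilbert spaces.
\end{itemize}
In particular, $X$ carries an injective, compact, completely reducible operator if and only if it has an unconditional basis.
\end{corollary}

\begin{proof}
In either model the measure is atomic, and for $z\in X$ the norm of $Uz$ is a lattice norm of the sequence $(\|U\cE(\{\lambda_n\})z\|)_n$, where the $\lambda_n$ are the eigenvalues. This gives the stated decomposition, with uniformly Hilbertian summands in the case of an $\ell^2$-model. Conversely, embed each $X_n$ isometrically in $\ell^\infty$, or uniformly onto a coordinate subspace of $\ell^2$. Rescaling the unit vectors so that $E$ contains the constants, we obtain the corresponding model.

For the last assertion, an $E$-sum of finite-dimensional Hilbert spaces has an unconditional basis. In the other direction, take the diagonal operator with entries $2^{-n}$ in a given unconditional basis.
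\end{proof}

\begin{corollary}\label{cor:hermitian}
Let $X$ be separable and reflexive, and suppose that $\sup_{s\in\R}\|e^{isA}\|<\infty$, as is the case when $A$ is Hermitian. Then all closed Krylov subspaces of $A$ are complemented if and only if $A$ has an $\ell^\infty$-model. All invariant subspaces are complemented if and only if $A$ has an $\ell^2$-model.
\end{corollary}

\begin{proof}
The Laplace transform of $e^{isA}$ gives \eqref{eq:growth} with $m=1$. Let $P$ be a projection onto an invariant subspace $Y$. The operators
\[
P_r=\frac1r\int_0^re^{isA}Pe^{-isA}\,\rd s
\]
are uniformly bounded projections onto $Y$, and $\|AP_r-P_rA\|=O(1/r)$. By reflexivity they have a weak operator cluster point as $r\to\infty$. This is a projection onto $Y$ that commutes with $A$. Now apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
Some hypothesis on $A$ is needed in Theorem~\ref{th:main}. Read's quasinilpotent operator on $\ell^1$ without non-trivial invariant subspaces \cite{Read} is trivially completely reducible, but it is not of scalar type.

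Nor can reflexivity be omitted from Corollary~\ref{cor:hermitian}. Multiplication by $t$ on $C[0,1]$ is Hermitian. Its closed Krylov subspaces are the ideals of functions vanishing on a closed set, and these are complemented by linear interpolation. The ideal generated by $g(t)=t$ has no invariant complement, since the operator has no eigenvector.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}~

Let $\fB$ be the bicommutant of $A$. It is a commutative algebra that is closed in the strong operator topology. The proof uses Lemmas~\ref{lem:bicommutant} and \ref{lem:quasinilpotent}, which are proved after it.

\begin{proof}[Proof of Theorem~\ref{th:main}]
In both cases $\sigma(A)$ is thin, so an operator with either model is of scalar type. By Theorems~\ref{th:scalar} and \ref{th:hilbertian}, it remains to show that $A$ is of scalar type whenever it is universally Krylov reducible.

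Suppose first that $A$ is compact. The Riesz projections $Q_n$ of its non-zero eigenvalues $\lambda_n$ belong to $\fB$. By Lemma~\ref{lem:bicommutant}, the nilpotent operators $(A-\lambda_n\1)Q_n$ vanish, and every subseries of $\sum Q_n$ converges strongly. Put $Q_0=\1-\sum_{n\geqslant1}Q_n$ and $\lambda_0=0$. The restriction of $A$ to $Q_0X$ is compact and has no non-zero eigenvalue, so it is quasinilpotent. Universal Krylov reducibility passes to invariant subspaces, by restricting the projections. Hence $AQ_0=0$ by Lemma~\ref{lem:quasinilpotent}. Thus $A$ is of scalar type, with $\cE(\delta)=\sum_{\lambda_n\in\delta}Q_n$.

Suppose now that \eqref{eq:growth} holds. Apply Cauchy's formula on a rectangle of half-height $1/(1+|s|)$ around the spectrum. This gives
\begin{equation}\label{eq:group}
\|e^{isA}\|\leqslant c'(1+|s|)^m\qquad\forall\,s\in\R\,.
\end{equation}
Fourier inversion therefore defines a continuous unital homomorphism $\varphi\mapsto\varphi(A)$ from $C^\infty(\R)$ to $\fB$. It sends $t$ to $A$ and annihilates the functions that vanish near $\sigma(A)$ (see \cite[Ch.~5]{CF}).

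Fix a smooth $\psi$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$, and put $\psi_r(t)=\psi(t-r)$. By Lemma~\ref{lem:bicommutant} there is a projection $F(r)\in\fB$ onto $\ker\psi_r(A)$ along $\overline{\ran\psi_r(A)}$. We have
\begin{equation}\label{eq:local}
\begin{aligned}
\varphi(A)F(r)&=0&&\text{if $\varphi$ vanishes near }(-\infty,r]\,,\\
\varphi(A)(\1-F(r))&=0&&\text{if $\varphi$ vanishes on }[r,\infty)\,.
\end{aligned}
\end{equation}
Indeed, $\varphi$ is a smooth multiple of $\psi_r$ in the first case, and $\varphi\psi_r=0$ in the second.

It follows that $F$ is increasing, that $F(r)=0$ for $r<\min\sigma(A)$, and that $F(r)=\1$ for $r>\max\sigma(A)$. Let $r_n\downarrow r$. By Lemma~\ref{lem:bicommutant}, $F(r_n)$ converges strongly to a projection in $\fB$ with range $\bigcap_n\ker\psi_{r_n}(A)$. This range equals $\ker\psi_r(A)$, because $\psi_{r_n}\to\psi_r$ in $C^\infty(\R)$. Commuting projections with the same range coincide, so $F$ is strongly right-continuous.

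Set $\cE((r,r'])=F(r')-F(r)$, and extend $\cE$ additively to the algebra generated by half-open intervals. By Lemma~\ref{lem:bicommutant}, each vector measure $\cE(\cdot)x$ is bounded and summable on disjoint sequences. It is also weakly countably additive, since each $x^*F(\cdot)x$ is right-continuous and of bounded variation. A vector measure with these properties has a unique countably additive extension to the Borel sets \cite[Theorem~I.5.2]{DU}. A monotone class argument shows that the extension is a spectral measure with values in $\fB$. Let $A_0=\int t\,\rd\cE\in\fB$.

By \eqref{eq:local}, $\varphi(A)\cE((r,r'])=0$ if $\varphi$ vanishes near $[r,r']$. For $\zeta\notin[r,r']$, a smooth function equal to $(t-\zeta)^{-1}$ near $[r,r']$ therefore yields an inverse of $A-\zeta\1$ on the range of $\cE((r,r'])$. Consequently $\spr(A-A')\leqslant\varepsilon$ for every Riemann sum $A'$ of $A_0$ with mesh $\varepsilon$. These sums converge to $A_0$ in norm, and $\fB$ is commutative. Hence $D=A-A_0$ is quasinilpotent.

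The group $e^{isA_0}$ is bounded, so \eqref{eq:group} gives $\|e^{inD}\|=O(|n|^m)$ as $n\to\pm\infty$. The Gelfand--Hille theorem \cite{Hille} states that if $\sigma(T)=\{1\}$ and the powers $T^n$, $n\in\mathbb{Z}$, grow polynomially, then $T-\1$ is nilpotent. Thus $e^{iD}-\1$ is nilpotent. It is the product of $D$ and an invertible operator commuting with $D$, so $D$ is nilpotent too. By Lemma~\ref{lem:bicommutant}, $D=0$ and $A=A_0$.
\end{proof}

\begin{lemma}\label{lem:bicommutant}
Let $A$ be universally Krylov reducible.
\begin{itemize}
\item[(i)] For every $B\in\fB$ we have $X=\ker B\oplus\overline{\ran B}$, and the two associated projections lie in $\fB$. In particular, $\fB$ contains no non-zero nilpotent.
\item[(ii)] The projections in $\fB$ are uniformly bounded. If $(Q_n)$ is a sequence of them with $Q_nQ_k=0$ for $n\neq k$, then $\sum Q_n$ converges strongly.
\end{itemize}
\end{lemma}

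\begin{proof}
(i) For $x\in X$, let $P_x$ be a projection onto $\Kc{A}{x}$ that commutes with $A$, and hence with $B$. Then $B(x-P_{Bx}x)=Bx-P_{Bx}Bx=0$, while $P_{Bx}x\in\Kc{A}{Bx}\subset\overline{\ran B}$. So the two subspaces add up to $X$.

If $Bx=0$, then $\Kc{A}{x}\subset\ker B$, and so $P_xB=BP_x=0$. Thus $P_x$ vanishes on $\overline{\ran B}$ but fixes $x$, which shows that the sum is direct. Both summands are invariant under the commutant of $A$, so the projections lie in $\fB$. If $B^2=0$, then $\ran B\subset\ker B$, which forces $B=0$.

(ii) The operator $B=\sum2^{-n}Q_n/(1+\|Q_n\|)$ belongs to $\fB$. Its kernel is $\bigcap\ker Q_n$, and the closure of its range is the closed span of the spaces $Q_nX$. The projection $Q$ onto $\overline{\ran B}$ given by (i) is therefore the supremum of the $Q_n$. Hence the projections in $\fB$ form a $\sigma$-complete Boolean algebra. By a theorem of Bade, every such algebra of projections is bounded (\cite{Bade}; see also \cite[Lemma~XVII.3.3]{DS}). The partial sums of $\sum Q_n$ converge to $Q$ on $\ker B$ and on each $Q_nX$, and so they converge on all of $X$.
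\end{proof}

\begin{lemma}\label{lem:quasinilpotent}
A compact, quasinilpotent, universally Krylov reducible operator is zero.
\end{lemma}

\begin{proof}
Suppose that $0\neq g\in\ran A$, and let $T$ be the restriction of $A$ to $Y=\Kc{A}{g}$. It is universally Krylov reducible. Lemma~\ref{lem:bicommutant}(i) for $A$ shows that $T$ is injective, and the same lemma for $T$ then shows that it has dense range. We prove that $T$ is completely reducible.

Let $Z\subset Y$ be invariant, with a dense sequence $(z_k)$, and let $Z_n$ be the invariant subspace generated by $z_1,\dots,z_n$. Each $Z_n$ is the range of a projection $Q_n$ on $Y$ that commutes with $T$. Indeed, start from $Q_0=0$ and put
\[
Q_{n+1}=Q_n+P_z(\1-Q_n)\,,\qquad z=(\1-Q_n)z_{n+1}\,,
\]
where $P_z$ is a projection onto $\Kc{T}{z}\subset\ker Q_n$ that commutes with $T$.

It follows that $Z_n=\Kc{T}{Q_ng}$. If $p$ is a polynomial with $p(0)\neq0$, then $p(T)^{-1}$ is a norm limit of polynomials in $T$. So the vectors $p(T)Q_ng$ form a dense set of cyclic vectors of $Z_n$.

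For a non-empty open set $O\subset Z$, the set $\{z\in Z\,|\,\K{T}{z}\cap O\neq\emptyset\}$ is open. It contains the cyclic vectors of $Z_n$ for all large $n$, so it is dense in $Z$. Let $O$ run through a countable base. Baire's theorem then gives a vector $z$ with $Z=\Kc{T}{z}$, and so $Z$ has an invariant complement.

Rosenoer's theorem \cite{Rosenoer} states that a completely reducible operator on a Banach space is of scalar type if it commutes with an injective compact operator of dense range. It applies to $T$, which commutes with itself. A quasinilpotent operator of scalar type is zero, and this contradicts the injectivity of $T$.
\end{proof}

\end{document}
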